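\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\leaves}{leaves}

\title{Tree Size versus Lift-and-Project Rank in 0/1 Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many leaves a branch-and-bound tree needs in order to match $k$ rounds of lift-and-project on a polytope in $[0,1]^n$. Cornu\'ejols and Dubey showed that two rounds can beat all trees with $2^{(n-1)/6}$ leaves. We prove that, for every fixed $k\ge2$, the worst-case number is $2^{(1-k^{-\Theta(1)})n}$. For the lower bound, we give polytopes whose integer hull is reached in $k$ rounds, although a point at distance $1/2$ from the hull survives every tree with fewer than $\binom{k}{\lfloor k/2\rfloor}^{\lfloor (n-1)/k\rfloor}$ leaves. The exponent is $1/2$ for two rounds and tends to $1$ as $k$ grows. For the upper bound, we show that on every polytope, every inequality obtained in $k$ rounds has a branch-and-bound proof exponentially smaller than complete enumeration.
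\end{abstract}

\section{Introduction}

Branch-and-bound (BB) and lift-and-project both rest on the disjunctions $x_j=0\vee x_j=1$. The first keeps the two sides as separate subproblems. The second takes their convex hull and intersects over all $j$. This paper measures how much that intersection can be worth.

Let $P\subseteq[0,1]^n$ be a polytope and $P_I:=\conv(P\cap\{0,1\}^n)$. Write $L^k(P)$ for the result of $k$ rounds of lift-and-project \cite{BCC}. Cornu\'ejols and Dubey \cite{CD} compare it with the relaxation $\T(P)$ given by a BB tree $\T$, which is the convex hull of the subproblems at the leaves. Their Theorem~8 gives
\begin{equation}\label{eq:CD}
L^k(P)\subseteq T^k(P)\subseteq B^k(P),
\end{equation}
where $T^k(P)$ is the intersection of $\T(P)$ over all trees of height at most $k$, and $B^k(P)$ is the intersection of all sequential convexifications of $k$ variables. They also show that the first inclusion can be far from tight. Their Theorem~7 gives a polytope with $L^2(P)=P_I$ and a point outside $P_I$ that no tree with $2^{(n-1)/6}$ leaves separates.

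To quantify this, let $N_k(n)$ be the least $N$ such that, for every polytope $P\subseteq[0,1]^n$, every point outside $L^k(P)$ is separated by some tree with at most $N$ leaves. Put
$$\gamma_k:=\limsup_{n\to\infty}\frac{\log N_k(n)}{n},$$
with logarithms in base $2$ throughout. The definitions give $\gamma_1=0$, complete enumeration gives $\gamma_k\le1$, and \cite{CD} gives $\gamma_k\ge1/6$ for $k\ge2$. A simple family already does better.

\begin{example}
Let $k\in\{2,3\}$ and $n=km+1$. Split $[n-1]$ into $m$ blocks of size $k$. Define $P\subseteq[0,1]^n$ by $\sum_{j<n}x_j\ge(m+\frac13)x_n$ and by $2x_a+x_b+x_n\le3$ for all distinct $a,b$ in a common block.

On the face $x_n=1$, lift-and-project bounds the sum over each block by $1$ in $k-1$ rounds, treating all blocks at once. This empties the face, and one more round gives $x_n=0$. A tree that proves $x_n=0$ needs a separate leaf for each of the $k^m$ ways to choose one variable per block (see Theorem~\ref{thm:lower}). Hence $\gamma_2\ge1/2$ and $\gamma_3\ge\frac13\log3>0.528$.
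\end{example}

It is natural to ask whether the exponent tends to $1$, and whether it equals $1$ for some fixed number of rounds. We show that it tends to $1$ and never gets there. For every $k\ge2$,
\begin{equation}\label{eq:main}
1-\frac{\log(k+1)}{k}\ \le\ \frac1k\log\binom{k}{\lfloor k/2\rfloor}\ \le\ \gamma_k\ \le\ 1-\frac{10^{-7}}{(k\log(2k))^2}.
\end{equation}

Besides \cite{CD}, the closest lower bounds come from product instances. Basu, Conforti, Di Summa and Jiang \cite[Theorem 2.2]{BCDJ} showed that the stable set problem on $m$ disjoint triangles needs $2^m$ leaves but only $m$ lift-and-project cuts. Cheng and Basu \cite[Lemma 3.2]{CB} extended the bound $2^m$ to a general class of blocks. Applied to our two-variable block, their lemma gives the same count as ours for proving optimality. Their blocks need at least two variables, so that lemma cannot give an exponent above $1/2$. We know of no earlier bound $\gamma_k<1$, even for $k=2$. The form of \eqref{eq:main} recalls the bounds for tree-like resolution on $k$-CNF formulas \cite{PI}, but here the constraints may be dense and arbitrarily many.

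In Section~\ref{sec:prelim}, we define the relaxations and state the known results that we use.

In Section~\ref{sec:lower}, we prove the lower bound. For fixed $k$, the polytopes have $O(n)$ inequalities and satisfy $L^k(P)=P_I$. The surviving point is the center of the cube, at distance $1/2$ from $P_I$. In \cite{CD} the point is only shown to lie outside $P_I$.

In Section~\ref{sec:upper}, we prove the upper bound, which is the harder direction. It extends the chain \eqref{eq:CD} to the left, so that $L^k$ lies between two branch-and-bound operators. The main tool is a Helly-type lemma that lets a tree discard half of the disjunctions of a round while branching on few variables.

\section{Relaxations and Tools}\label{sec:prelim}

We work in the framework of \cite{CD}, which we recall first. We then state two inequalities from convex geometry.

\subsection{Branch-and-Bound Trees}

A \emph{BB tree} is a rooted binary tree in which each internal node has two children, obtained by fixing a free variable to $0$ and to $1$. The branching variable need not be fractional in any LP solution. The \emph{height} of a node is the number of variables fixed there.

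\begin{definition}
Let $\T$ be a BB tree and $P\subseteq[0,1]^n$ a polytope.
\begin{itemize}
\item For a node $v$, let $F_v$ be the face of the cube defined by the variables fixed at $v$.
\item Let $\T(P):=\conv\bigl(\bigcup_{v\in\leaves(\T)}P\cap F_v\bigr)$. The tree \emph{separates} $x$ if $x\notin\T(P)$.
\item Let $\Lambda_N(P)$ be the intersection of $\T(P)$ over all trees with at most $N$ leaves.
\end{itemize}
\end{definition}

Each vertex of the cube lies in the face of exactly one leaf, so $P_I\subseteq\T(P)\subseteq P$. The number $N_k(n)$ is the least $N$ such that $\Lambda_N(P)\subseteq L^k(P)$ for all $P$.

\subsection{Lift-and-Project}

The two lift-and-project operators in \eqref{eq:CD} are defined by
\begin{align*}
L(P)&:=\bigcap_{j\in[n]}\conv\{x\in P:x_j\in\{0,1\}\},\\
B^k(P)&:=\bigcap_{J\subseteq[n],\,|J|=k}\conv\{x\in P:x_j\in\{0,1\}\ \forall j\in J\},
\end{align*}
with $L^0(P):=P$ and $L^k(P):=L(L^{k-1}(P))$. The operator $L$ is monotone under inclusion, and $L^k(P)$ is a polytope containing $P_I$. We count the empty set as a polytope. The \emph{rank} of $P$ is the least $k$ with $L^k(P)=P_I$. By \eqref{eq:CD} it is at most $n$.

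\begin{lemma}[Lemma 1 of \cite{CD}]\label{lem:face}
For $j,k\in[n]$ and $a\in\{0,1\}$, we have $L^k(P)\cap\{x:x_j=a\}=L^k(P\cap\{x:x_j=a\})$.
\end{lemma}

\subsection{Convex Geometry}

All norms and distances are Euclidean. The distance to the empty set is $+\infty$.

\begin{lemma}[Minkowski]\label{lem:mink}
Let $Z\subseteq\R^d$ be a convex body and let $\tau$ be uniform in $\{-1,1\}^d$. Then $\E\max_{a\in Z}a\tau\ge\frac12\,(d!\,\vol Z)^{1/d}$.
\end{lemma}

\begin{proof}
Minkowski's first inequality \cite[Theorem 7.2.1]{Sch} states that $V_1(X,Z)^d\ge(\vol X)^{d-1}\vol Z$. For a full-dimensional polytope $X$, the mixed volume is $V_1(X,Z)=\frac1d\sum_\Phi\vol_{d-1}(\Phi)\max_{a\in Z}au_\Phi$, summed over the facets $\Phi$ of $X$ with outer unit normals $u_\Phi$. Let $X$ be the unit $\ell_1$-ball. Its facets have equal areas, normals $\tau/\sqrt d$, and distance $1/\sqrt d$ from the origin. So $V_1(X,Z)=\vol X\cdot\E\max_{a\in Z}a\tau$, and $\vol X=2^d/d!$ gives the result.
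\end{proof}

\begin{lemma}[Talagrand \cite{Tal}]\label{lem:tal}
Let $\sigma$ be uniform in $\{-1,1\}^t$ and let $Y\subseteq\{-1,1\}^t$ be nonempty. Then $\E\exp\bigl(\dist(\sigma,\conv Y)^2/8\bigr)\le1/\Pr(\sigma\in Y)$.
\end{lemma}

\section{Sharper Limits of Branch-and-Bound}\label{sec:lower}

In this section, we prove the lower bound in \eqref{eq:main}. As in \cite{CD}, we place a product instance without integer points on the face $x_n=1$, and we make the opposite face entirely feasible. We count leaves by finding many 0/1 points no two of which can share a leaf, a method used for example by Dey and Shah \cite{DS}. Our blocks are designed so that each one contributes a whole middle layer of its cube.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n-1$. There is a polytope $P\subseteq[0,1]^n$, defined by the variable bounds and at most $2^kn$ other inequalities, such that
$$L^k(P)=P_I=[0,1]^{n-1}\times\{0\},$$
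and $\frac12\ones\in\T(P)$ for every tree $\T$ with fewer than $\binom{k}{\lfloor k/2\rfloor}^{\lfloor(n-1)/k\rfloor}$ leaves.
\end{theorem}

\begin{proof}
Let $q=\lfloor k/2\rfloor$ and $m=\lfloor(n-1)/k\rfloor$. Choose disjoint blocks $V_1,\dots,V_m\subseteq[n-1]$ of size $k$, with union $V$. Write $x(S)=\sum_{j\in S}x_j$. Let $P$ consist of the points of $[0,1]^n$ that satisfy
\begin{align}
2x(S)+x_l+x_n&\le2q+1&&\text{for }i\in[m],\ S\subseteq V_i,\ |S|=q,\ l\in V_i\setminus S,\label{eq:block}\\
x(V)&\ge\bigl(qm+\tfrac13\bigr)x_n.\label{eq:link}
\end{align}
There are at most $mk2^k+1\le2^kn$ inequalities. All of them hold on $[0,1]^{n-1}\times\{0\}$, so this face is contained in $P_I$.

We first treat lift-and-project. Let $Q=P\cap\{x:x_n=1\}$. Fix a block $V_i$ and $k-1$ of its variables, and let $x\in Q$ be integral on these variables. If fewer than $q$ of them equal $1$, then $x(V_i)\le q$. Otherwise, let $S$ consist of $q$ of them that equal $1$. Then \eqref{eq:block} forces the rest of the block to be $0$, and $x(V_i)=q$. Thus $x(V_i)\le q$ is valid for $B^{k-1}(Q)$, and by \eqref{eq:CD} it is valid for $L^{k-1}(Q)$.

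The sum of these $m$ inequalities contradicts \eqref{eq:link} at $x_n=1$, so $L^{k-1}(Q)=\emptyset$. By Lemma~\ref{lem:face}, $L^{k-1}(P)$ has no point with $x_n=1$. The disjunction on $x_n$ now gives
$$L^k(P)\subseteq[0,1]^{n-1}\times\{0\}\subseteq P_I\subseteq L^k(P).$$

We now turn to trees. Consider the 0/1 points that have $x_n=1$, exactly $q$ ones in each block, and zeros elsewhere. There are $\binom kq^m$ of them. If $\T$ has fewer leaves, then two such points $z\ne z'$ lie in the face $F_v$ of the same leaf. In some block $V_i$ there are indices $a,b$ with $z_a=z'_b=1$ and $z_b=z'_a=0$. Neither $x_a$ nor $x_b$ is fixed at $v$. So the point $y$ obtained from $z$ by setting $y_a=y_b=\frac23$ lies in $F_v$.

We check that $y\in P$. We have $y(V)=qm+\frac13$, so \eqref{eq:link} holds. In a block other than $V_i$ the entries of $y$ sum to $q$, so $2y(S)+y_l\le2q$. In $V_i$ the nonzero entries are $q-1$ ones and two entries equal to $\frac23$, so
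$$2y(S)+y_l\le2\bigl(q-1+\tfrac23\bigr)+\tfrac23=2q.$$
Hence \eqref{eq:block} holds, and $y\in P\cap F_v\subseteq\T(P)$. The last coordinate of $\ones-y$ is $0$, so $\ones-y\in P_I\subseteq\T(P)$. The midpoint of $y$ and $\ones-y$ is $\frac12\ones$.
\end{proof}

\section{Trees with Bounded Size}\label{sec:upper}

In this section, we show that trees with exponentially fewer than $2^n$ leaves match any fixed number of rounds.

\begin{theorem}\label{thm:upper}
Let $k\ge1$, $\kappa=k\log(2k)$ and
$$N=121\,\kappa\cdot2^{(1-10^{-7}/\kappa^2)\,n}.$$
For every polytope $P\subseteq[0,1]^n$, each inequality valid for $L^k(P)$ is valid for $\T(P)$ for some tree $\T$ with at most $N$ leaves. Consequently,
$$\Lambda_N(P)\subseteq L^k(P)\subseteq T^k(P)\subseteq B^k(P).$$
\end{theorem}

\begin{remark}
The analogous statement for Chv\'atal--Gomory cuts is false. For odd $n$, Jeroslow's polytope $\{x\in[0,1]^n:2\sum_jx_j=n\}$ \cite{Jer} has empty Chv\'atal closure. It meets every face containing two vertices with $(n-1)/2$ ones, so proving it infeasible takes $\Omega(2^n/\sqrt n)$ leaves.

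The statement also fails with continuous variables, as a compact formulation of the cross-polytope shows (compare \cite{DT}). Take binary $x$ and continuous $y$ with $0\le y_j\le\min\{x_j,1-x_j\}$ and $\sum_jy_j\ge\frac12$. One round on $x$ proves infeasibility, but a tree must fix all $n$ binary variables at every leaf.
\end{remark}

The plan is to undo the rounds one at a time. A round uses $n$ disjunctions, and we can afford to branch on only about $n/(2k)$ variables per round. We therefore preserve just one feature of the relaxation: at most nodes, it is far from the center of the node's face. The first subsection shows that this feature suffices. The second shows how to preserve it with fewer disjunctions, and the third builds the tree.

Until the end of the proof, we apply the map $x\mapsto2x-\ones$. The cube becomes $[-1,1]^n$ and the disjunctions become $x_j=-1\vee x_j=1$.

\subsection{The Weight of a Node}

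\begin{definition}
Let $F$ be a face of the cube. Its \emph{center} $o_F$ is the point of $F$ whose free coordinates are $0$. The \emph{weight} of a compact set $K$ on $F$ is
$$w(K,F):=\exp\bigl(-\tfrac12\dist(o_F,K\cap F)^2\bigr).$$
For a set $S$ of free coordinates of $F$ and $\sigma\in\{-1,1\}^S$, let $F_\sigma:=\{x\in F:x_j=\sigma_j\ \forall j\in S\}$.
\end{definition}

The weight lies in $[0,1]$ and is $0$ exactly when $K\cap F=\emptyset$. It is monotone in $K$, and $w(K\cup K',F)\le w(K,F)+w(K',F)$. Sign vectors such as $\sigma$ are always uniformly distributed, and we pad them with zeros when we use them as points. The first lemma is a form of Chernoff's bound.

\begin{lemma}\label{lem:branch}
For every polytope $K$, face $F$, and set $S$ of free coordinates of $F$, we have $\E_\sigma w(K,F_\sigma)\le w(K,F)$.
\end{lemma}

\begin{proof}
Replace $K$ by $K\cap F$, which we may assume is nonempty, and delete the fixed coordinates, so that $o_F=0$. Let $p$ be the point of $K$ nearest to $0$. Then $px\ge\|p\|^2$ for all $x\in K$. Write $p=(p',p'')$, where $p'$ is indexed by $S$. A point $(\sigma,u)\in K\cap F_\sigma$ is at distance $\|u\|$ from the center of $F_\sigma$, and
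$$\tfrac12\|u\|^2\ge p''u-\tfrac12\|p''\|^2\ge\|p\|^2-p'\sigma-\tfrac12\|p''\|^2.$$
Since $\E e^{p'\sigma}=\prod_{j\in S}\cosh p_j\le e^{\|p'\|^2/2}$, we obtain $\E_\sigma w(K,F_\sigma)\le e^{-\|p\|^2/2}=w(K,F)$.
\end{proof}

\begin{lemma}\label{lem:finish}
Let $Q$ be a polytope containing no vertex of the cube, and let $F$ be a face of dimension $f$. There is a tree rooted at $F$ with at most $1+5\cdot2^fw(Q,F)$ leaves, such that the face of every leaf is disjoint from $Q$.
\end{lemma}

\begin{proof}
Take the free variables in a fixed order, and branch at a node exactly when its face meets $Q$. A face of dimension $0$ never meets $Q$. Every point of a $d$-dimensional face is within distance $\sqrt d$ of its center, so $Q$ has weight at least $e^{-d/2}$ on such a face if it meets it.

By Lemma~\ref{lem:branch}, the weights on the $2^{f-d}$ faces that fix the first $f-d$ free variables sum to at most $2^{f-d}w(Q,F)$. The number of internal nodes is therefore at most
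$$2^fw(Q,F)\sum_{d\ge1}(\sqrt e/2)^d\le5\cdot2^fw(Q,F).$$
The number of leaves is one more than the number of internal nodes.
\end{proof}

\subsection{Discarding Half of the Disjunctions}

Fix an integer $t$ with $2\le t\le n$, to be chosen later, and put
$$\eta:=\exp\Bigl(-\frac{t^2}{6000\,n}\Bigr).$$
For a family of polytopes $K_j$ in a cube, write $K_J:=\bigcap_{j\in J}K_j$, where $K_\emptyset$ is that cube.

If a family has empty intersection, every half of it may still have a common point. The next lemma shows that the intersection of some half is nevertheless far from almost all sign vectors on a suitable small set of coordinates. It is related to the no-dimension Helly theorem of Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT}. Their conclusion depends on a margin by which the sets fail to meet, and no such margin is available here.

\begin{lemma}\label{lem:helly}
Let $f\le n$ and $m>2t$, and let $K_0,\dots,K_m\subseteq[-1,1]^f$ be polytopes with empty intersection. There are sets $J\subseteq\{0,\dots,m\}$ and $S\subseteq[f]$ with $|J|\le m/2+1$ and $|S|\le t$ such that
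$$\E_{\sigma\in\{-1,1\}^S}\exp\bigl(-\tfrac12\dist(\sigma,K_J)^2\bigr)\le2\eta.$$
\end{lemma}

\begin{proof}
Let $d=\lfloor m/2\rfloor+1$, so that $d>t$ and $2d\ge m+1$. If some $d$ of the polytopes have empty intersection, take them and $S=\emptyset$. So assume that any $d$ of them have a common point.

Apply Farkas' lemma to the union of the linear descriptions of the $K_j$, and add up the terms belonging to each polytope. This gives inequalities $a^jx\le b_j$, valid for $K_j$, with $\sum_ja^j=0$ and $\sum_jb_j<0$. For each $J$ of size $d$, define the polyhedral cone
$$C_J:=\Bigl\{\sum_{j\in J}\lambda_ja^j:\ \lambda\ge0,\ \sum_{j\in J}\lambda_jb_j\le0\Bigr\},$$
and let $W_J$ be the linear span of $\{a^j:j\in J\}$. Note that $ax\le0$ for all $a\in C_J$ and $x\in K_J$. We first find a cone with a large solid angle. As is classical in integral geometry, we measure the angle with a random subspace.

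\begin{claim}\label{cl:angle}
For some $J$ of size $d$, the space $W_J$ has dimension $d$ and $C_J$ contains at least a $4^{-d}$ fraction of the volume of the unit ball of $W_J$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:angle}]
Let $G$ be a $(d-1)\times f$ matrix with independent standard Gaussian entries. The $m+1$ inequalities $a^j(G^\top y)\le b_j$ have no solution $y\in\R^{d-1}$, because their sum is contradictory. By Helly's theorem, some $d$ of them have no solution. Let $J$ be their index set. Farkas' lemma gives $\lambda\ge0$ such that $a=\sum_{j\in J}\lambda_ja^j$ satisfies $Ga=0$, and $\sum_{j\in J}\lambda_jb_j<0$. Since $K_J\ne\emptyset$, we have $a\ne0$.

So for every $G$, some cone $C_J$ contains a nonzero vector of $\ker G$. There are $\binom{m+1}{d}\le2^m$ choices of $J$. For one fixed $J$, this event therefore has probability at least $2^{-m}$.

If $\dim W_J\le d-1$, then $G$ is almost surely injective on $W_J$, and the event has probability $0$. Hence $\dim W_J=d$. Then $\ker G\cap W_J$ is almost surely a line, and by rotation invariance this line is uniformly distributed in $W_J$. If $C_J$ contains a fraction $\alpha$ of the unit ball, the line meets $C_J\setminus\{0\}$ with probability at most $2\alpha$. Thus $\alpha\ge2^{-m-1}\ge4^{-d}$.
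\end{proof}

Fix this $J$. Let $Z=\{a\in C_J:\|a\|\le1\}$ and $g(u)=\max_{a\in Z}au$ for $u\in\R^f$. The function $g$ is convex, positively homogeneous and $1$-Lipschitz. For $a\in Z$ and $x\in K_J$ we have $au\le a(u-x)\le\|u-x\|$. Therefore
\begin{equation}\label{eq:gdist}
g(u)\le\dist(u,K_J).
\end{equation}
Let $\mu=t/(18\sqrt n)$.

\begin{claim}\label{cl:width}
There is a set $S\subseteq[f]$ of size $t$ with $\E_{\sigma\in\{-1,1\}^S}\,g(\sigma)\ge\mu$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:width}]
The unit ball of $W_J$ contains a cube of side $2/\sqrt d$, so $\vol_dZ\ge(2\sqrt d)^{-d}$. Consider an $f\times d$ matrix whose columns form an orthonormal basis of $W_J$. By the Cauchy--Binet formula, the squares of its $d\times d$ minors sum to $1$. So there is a set $D\subseteq[f]$ of size $d$ such that the coordinate projection from $W_J$ to $\R^D$ multiplies volumes by at least $\binom fd^{-1/2}\ge(d!/n^d)^{1/2}$.

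Apply Lemma~\ref{lem:mink} to the projection of $Z$, and use $d!\ge(d/e)^d$. This gives
$$\E_{\tau\in\{-1,1\}^D}\,g(\tau)\ \ge\ \frac{(d!)^{3/(2d)}}{4\sqrt{dn}}\ \ge\ \frac{d}{4e^{3/2}\sqrt n}\ \ge\ \frac{d}{18\sqrt n}.$$
Now let $S$ be a uniformly random subset of $D$ of size $t$, and let $\tau_S$ agree with $\tau$ on $S$ and be zero elsewhere. Since $\E_S\tau_S=\frac td\tau$, Jensen's inequality gives $\E_S\E_\tau g(\tau_S)\ge\frac td\,\E_\tau g(\tau)\ge\mu$. Some $S$ attains at least this average.
\end{proof}

Fix this $S$, and let $Y=\{\sigma\in\{-1,1\}^S:g(\sigma)\le\mu/3\}$. We claim that $\Pr(\sigma\in Y)\le e^{-\mu^2/18}$, and we may assume $Y\ne\emptyset$. By convexity, $g\le\mu/3$ on $\conv Y$. As $g$ is $1$-Lipschitz, $\dist(\sigma,\conv Y)\ge g(\sigma)-\mu/3$, so this distance has mean at least $2\mu/3$. Lemma~\ref{lem:tal} and Jensen's inequality give $1/\Pr(\sigma\in Y)\ge e^{(2\mu/3)^2/8}=e^{\mu^2/18}$, as claimed.

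For $\sigma\notin Y$, \eqref{eq:gdist} gives $\exp(-\frac12\dist(\sigma,K_J)^2)\le e^{-\mu^2/18}$. The expectation in the lemma is thus at most $2e^{-\mu^2/18}=2e^{-t^2/(5832n)}\le2\eta$.
\end{proof}

We now remove the assumption that the intersection is empty. The loss in the next lemma is additive, which allows us to apply it many times.

\begin{lemma}\label{lem:halve}
Let $F$ be a face of $[-1,1]^n$, and let $K_j$, $j\in A$, be polytopes in $[-1,1]^n$, where $A\subseteq[n]$ and $|A|>2t$. There are a set $A'\subseteq A$ with $|A'|\le|A|/2+1$ and a set $S$ of at most $t$ free coordinates of $F$ such that
$$\E_{\sigma\in\{-1,1\}^S}\,w(K_{A'},F_\sigma)\le w(K_A,F)+3\eta.$$
\end{lemma}

\begin{proof}
Intersect each $K_j$ with $F$ and delete the fixed coordinates, so that $F=[-1,1]^f$. If $0\in K_A$, the right-hand side exceeds $1$ and any choice works. Otherwise, we write $F=K_0\cup H$ for polytopes $K_0,H$ with
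$$K_0\cap K_A=\emptyset\qquad\text{and}\qquad w(H,F)\le w(K_A,F)+\eta.$$
If $K_A=\emptyset$, take $K_0=F$ and $H=\emptyset$. If not, let $p\ne0$ be the point of $K_A$ nearest to $0$, and for $\theta\in(0,1)$ set
$$K_0=\{x\in F:px\le\theta\|p\|^2\},\qquad H=\{x\in F:px\ge\theta\|p\|^2\}.$$
The first property holds because $px\ge\|p\|^2$ on $K_A$. Every point of $H$ has norm at least $\theta\|p\|$, so the second holds when $\theta$ is close enough to $1$.

Apply Lemma~\ref{lem:helly} to $K_0$ and the polytopes $K_j$, $j\in A$, to obtain $J$ and $S$. Let $A'=J\setminus\{0\}$. A point of $K_{A'}$ outside $H$ lies in $K_0$, so $K_{A'}\subseteq H\cup K_J$. The center of $F_\sigma$ is $\sigma$, and therefore
$$w(K_{A'},F_\sigma)\le w(H,F_\sigma)+\exp\bigl(-\tfrac12\dist(\sigma,K_J)^2\bigr).$$
By Lemma~\ref{lem:branch}, the first term has mean at most $w(K_A,F)+\eta$. The second has mean at most $2\eta$.
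\end{proof}

\subsection{Building the Tree}

A \emph{random leaf} of a tree is reached from the root by choosing each child with probability $1/2$. Let $r:=\lceil\log(n/t)\rceil$. The next lemma undoes one round of lift-and-project.

\begin{lemma}\label{lem:round}
Let $K\subseteq[-1,1]^n$ be a polytope and $F$ a face. There is a tree rooted at $F$ that fixes at most $(r+2)t$ further variables on each path, and whose random leaf $v$ satisfies
$$\E_v\,w(K,F_v)\le w(L(K),F)+3r\eta.$$
\end{lemma}

\begin{proof}
Let $K_j=\conv\{x\in K:x_j\in\{-1,1\}\}$, so that $K_{[n]}=L(K)$. We grow a tree in which each leaf $v$ carries a label $A_v\subseteq[n]$. We start with the root alone, labeled $[n]$, and repeat the following step $r$ times.

At every leaf $v$ with $|A_v|>2t$, apply Lemma~\ref{lem:halve} to $F_v$ and $A_v$. Branch on all variables of the resulting set $S$, and give the new leaves the label $A'$. If $S=\emptyset$, this only changes the label of $v$.

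The quantity $\E_v\,w(K_{A_v},F_v)$ starts at $w(L(K),F)$ and grows by at most $3\eta$ in each step. Each step fixes at most $t$ variables on a path. Whenever a label changes, $|A'|-2\le(|A_v|-2)/2$. A label that changes in all $r$ steps thus ends with size at most $n/2^r+2\le t+2\le2t$. So in the end every label has size at most $2t$.

Finally, at each leaf $v$, branch on all variables of $A_v$ that are still free, and pass the label down unchanged. By Lemma~\ref{lem:branch}, this does not increase $\E_v\,w(K_{A_v},F_v)$. At a leaf $v$ of the resulting tree, every variable of $A_v$ is fixed. Hence $K\cap F_v\subseteq K_{A_v}$, and $w(K,F_v)\le w(K_{A_v},F_v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $cx\le\delta$ be valid for $L^k(P)$. The cube has finitely many faces. So there is an $\epsilon>0$ such that, for every face $F$, if $P\cap F$ has a point with $cx>\delta$, then it has one with $cx\ge\delta+\epsilon$. Let $Q=\{x\in P:cx\ge\delta+\epsilon\}$. It suffices to find a tree with at most $N$ leaves whose leaf faces are all disjoint from $Q$. By monotonicity, $L^k(Q)\subseteq L^k(P)\cap Q=\emptyset$. In particular, $Q$ contains no vertex of the cube.

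If $n<32\kappa$, then $N>2^n$ and the complete tree works. Otherwise, choose $t=\lfloor n/(16\kappa)\rfloor$. Then $t\ge2$ and $t\ge n/(32\kappa)$. Since $\kappa\le k^2$,
$$r+2\le\log(32\kappa)+3\le8+2\log k\le8\log(2k),$$
so $k(r+2)\le8\kappa$. Moreover,
$$\eta\le\exp\Bigl(-\frac{n}{6000\cdot1024\,\kappa^2}\Bigr)\le2^{-10^{-7}n/\kappa^2}.$$

The weight of $L^k(Q)$ on the whole cube is $0$. Apply Lemma~\ref{lem:round} at the root with $K=L^{k-1}(Q)$, then at every leaf with $K=L^{k-2}(Q)$, and so on down to $K=Q$. The resulting tree has height at most $k(r+2)t\le8\kappa t\le n/2$, and its random leaf satisfies
$$\E_v\,w(Q,F_v)\le3kr\eta\le24\kappa\eta.$$
Attach the tree of Lemma~\ref{lem:finish} at each leaf. A leaf $v$ is reached with probability $2^{\dim F_v-n}$, so the total number of leaves is at most
$$\sum_v\bigl(1+5\cdot2^{\dim F_v}w(Q,F_v)\bigr)\ \le\ 2^{n/2}+5\cdot2^n\,\E_v\,w(Q,F_v)\ \le\ 2^{n/2}+120\kappa\eta\,2^n\ \le\ N.$$

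This proves the first statement. The polytope $L^k(P)$ is the intersection of its valid inequalities, so $\Lambda_N(P)\subseteq L^k(P)$. The other two inclusions are \eqref{eq:CD}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows. Letting $n\to\infty$ and using $\binom{k}{\lfloor k/2\rfloor}\ge2^k/(k+1)$ then gives \eqref{eq:main}.

\begin{cor}
For $2\le k\le n-1$ and $\kappa=k\log(2k)$,
$$\binom{k}{\lfloor k/2\rfloor}^{\lfloor(n-1)/k\rfloor}\ \le\ N_k(n)\ \le\ 121\,\kappa\cdot2^{(1-10^{-7}/\kappa^2)\,n}.$$
\end{cor}

Theorem~\ref{thm:upper} also turns strong lower bounds on tree size into lower bounds on rank.

\begin{cor}
Fix $C>0$. Let $P\subseteq[0,1]^n$ be a polytope, and suppose that some inequality valid for $P_I$ is not valid for $\T(P)$ for any tree $\T$ with at most $2^n/n^C$ leaves. Then $P$ has rank $\Omega(\sqrt n/\log^{3/2}n)$.
\end{cor}

\begin{proof}
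Let $k\le n$ be the rank, which is positive for large $n$. Theorem~\ref{thm:upper} gives $N>2^n/n^C$, so $10^{-7}n/\kappa^2<\log(121\kappa n^C)=O(\log n)$. Hence $k\log(2n)\ge\kappa=\Omega(\sqrt{n/\log n})$.
\end{proof}

\begin{remark}
The bounds in \eqref{eq:main} do not match exactly. They place $1-\gamma_k$ between $\Omega(1/(k\log k)^2)$ and $O((\log k)/k)$, and we do not know whether $\gamma_2=1/2$. We have not optimized the constant $10^{-7}$. Theorem~\ref{thm:upper} asserts that a small tree exists, and does not show that any practical branching rule finds it.
\end{remark}

\end{document}
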